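\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp lower bound for small error probabilities of arbitrary tests in signal detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: signal detection, Neyman test, large deviations, consistency, rate-distortion function.

\begin{abstract}
We study arbitrary tests for a signal in Gaussian white noise. To each test of level at most $1/2$ we attach a sequence of unit vectors. For every signal with a small type II error probability, the two error exponents are bounded by an explicit integral of the correlations of the signal with this sequence. Nothing is assumed about the norm or the smoothness of the signal. The constant in the bound is exact. Whatever sequence is chosen, each test of Neyman type and each test based on the $\LL_2$-norm of a kernel estimator attains the bound asymptotically at some signals, in the moderate and in the large deviation zone.
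\end{abstract}

\section{Introduction}

For tests of Neyman type and for kernel tests, Ermakov \cite{erm} described the alternatives whose type II error probabilities decay at a given exponential rate. His description has two parts. The first is a formula: in the moderate deviation zone, under regularity assumptions on the weights $\varkappa_j^2$,
\begin{equation}\label{neyman}
\sqrt{2|\log\alpha|}+\sqrt{2|\log\beta|}=\frac{\sum_j\varkappa_j^2\theta_j^2}{(2\sum_j\varkappa_j^4)^{1/2}}\,(1+o(1)).
\end{equation}
Here $\alpha,\beta$ are the error probabilities and $\theta_j$ are the Fourier coefficients of the signal divided by the noise level. The second part is a criterion: a signal is detected at the given rate if and only if its first Fourier coefficients carry enough energy. Both parts concern individual signals, and no smoothness is required.

We ask how much can be gained by using other tests. A general test has no preferred basis, so we replace the projection onto $k$ basis functions by the best correlation with $e^k$ vectors from a sequence that depends on the test. In these terms we prove a bound of type (\ref{neyman}) for every test of level at most $1/2$, simultaneously for all signals with small $\beta$. We then show that every quadratic test with nonnegative summable weights attains the bound at some signals, up to a factor tending to one as $\beta\to0$. Thus no test improves on the quadratic tests in this bound, even by a constant factor. This includes the large deviation zone, where (\ref{neyman}) fails.

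We observe the process
\begin{equation}\label{model}
dY_\varepsilon(t)=S(t)\,dt+\varepsilon\,dw(t),\quad t\in[0,1],\quad\varepsilon>0,
\end{equation}
with $S\in\LL_2(0,1)$ and a Wiener process $w$. The hypothesis is $\mathbb H_0: S=0$. For a test $L$, possibly randomized, put $\alpha(L)=\E_0L$ and $\beta(L,S)=\E_S(1-L)$.

The closest earlier results on arbitrary tests are due to Janssen \cite{jan} and to Kock and Preinerstorfer \cite{kp}. By \cite{jan}, the power of a test is almost flat on bounded sets orthogonal to some finite dimensional subspace. By \cite{kp}, a test can improve substantially on the chi-squared test only on a small part of a sphere. These theorems exhibit signals that are missed. They do not bound the error probability at each signal.

Lower bounds with exact constants are known for special sets of alternatives, such as ellipsoids with a ball removed; see \cite{is} and, for moderate deviations, \cite{erm08}. Kim \cite{kim} finds the order of separation radii for prescribed $\alpha$ and $\beta$. Lower bounds for general classes of sets were obtained by Jia and Polyanskiy \cite{jp}, for orthosymmetric convex sets and up to logarithmic factors, and by Abdalla, Paouris and Vershynin \cite{apv}, through a correlation functional of the set. These are bounds for the worst signal in a given set. We know of no earlier bound with an exact constant that holds for an arbitrary test at each signal.

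The proof compares a tilted testing problem with the rate-distortion function of a prior. Comparisons of rate-distortion integrals with entropic transport and with Bayes risks appear in \cite{liu,zad,mmse}. Lemma \ref{lprior} below is of this kind. The other ideas we borrow are credited where they are used.

Section \ref{s2} contains the definitions. The lower bound is stated in section \ref{s3}, and its attainment by quadratic tests in section \ref{s4}. In section \ref{s5} we find what remains of the criterion of \cite{erm} for arbitrary tests. All proofs are collected in section \ref{s6}.

The letters $c,C$ stand for positive constants that may change from line to line. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the scalar product and the norm, $[x]$ for the integer part of $x$, and $x_+=\max(x,0)$. The relation $a_\varepsilon=\Omega(b_\varepsilon)$ means $b_\varepsilon=O(a_\varepsilon)$, and $a_\varepsilon\asymp b_\varepsilon$ means that both orders coincide. Kullback--Leibler divergence is denoted by $D(Q\|P)$ and mutual information by $I(X;Z)$.

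\section{Dictionaries and correlation profiles}\label{s2}

A \emph{dictionary} is a sequence $V=\{v_i\}_{i=1}^\infty$ of unit vectors in $\LL_2(0,1)$. For $\theta\in\LL_2(0,1)$ and $t>0$ put
\begin{equation}\label{Lam}
\Lambda(V,\theta,t)=\sup_{i\ge1}\,\{\ip\theta{v_i}^2-2t\log i\}.
\end{equation}
This function does not increase in $t$, and its values lie in $[0,\|\theta\|^2]$. For $0\le a<1$ put
\begin{equation}\label{J}
J_a(V,\theta)=\int_0^\infty\Lambda(V,\theta,t)\,p_a(t)\,dt,\qquad
p_a(t)=\frac{2}{(1+2(1+a)t+(1-a)^2t^2)^{3/2}}.
\end{equation}

Let $g=g_a(t)\in[0,1)$ be the root of the equation
\begin{equation}\label{g}
t=\frac{g}{(1-g)(1-ag)}.
\end{equation}
Solving this quadratic equation, we find $(tg_a(t))''=p_a(t)$. Therefore
\begin{equation}\label{gp}
\int_0^\infty(1-t/x)_+\,p_a(t)\,dt=g_a(x),\quad x>0.
\end{equation}
By (\ref{g}), $g_a(t)$ increases, $g_a(t)/t$ decreases, and
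\begin{equation}\label{gb}
1-t^{-1/2}\le g_a(t)\le g_0(t)=t/(1+t).
\end{equation}
In particular, $p_a$ is a decreasing probability density, bounded by $2$.

The \emph{correlation profile} of $\theta$ is the least concave nondecreasing function $\psi$ on $[0,\infty)$ such that $\ip\theta{v_i}^2\le\psi(\log i)$ for all $i$. We have $\Lambda(V,\theta,t)=\psi(0)+\int_0^\infty(\psi'(x)-2t)_+\,dx$. Hence (\ref{gp}) gives
\begin{equation}\label{prof}
J_a(V,\theta)=\psi(0)+\int_0^\infty\psi'(x)\,g_a(\psi'(x)/2)\,dx\le J_0(V,\theta).
\end{equation}

The two error exponents will be combined as in the Hoeffding bound for simple hypotheses (see \cite{bla}), by means of the function
\begin{equation}\label{H}
H_a(A,B)=\frac{2A}{1-a}+\frac{2B}{a},\quad 0<a<1.
\end{equation}
Its infimum over $a$ equals $(\sqrt{2A}+\sqrt{2B})^2$.

\section{Lower bound for type I and type II error probabilities of arbitrary tests}\label{s3}

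\begin{thm}\label{t1}
For each $\eta>0$ there is $\beta_0=\beta_0(\eta)>0$ with the following property. Let $\varepsilon>0$, and let $L$ be any test with $0<\alpha(L)\le1/2$. Then there is a dictionary $V$ such that every $S\in\LL_2(0,1)$ with $\beta(L,S)\le\beta_0$ satisfies
\begin{equation}\label{main}
H_a\bigl(|\log\alpha(L)|,|\log\beta(L,S)|\bigr)\le(1+\eta)\,J_a(V,S/\varepsilon)
\end{equation}
for some $a=a(S)\in(0,1)$.
\end{thm}

By (\ref{prof}) we get, for the same signals, a direct counterpart of (\ref{neyman}):
\begin{equation}\label{simple}
\Bigl(\sqrt{2|\log\alpha(L)|}+\sqrt{2|\log\beta(L,S)|}\Bigr)^2
\le(1+\eta)\Bigl(\psi(0)+\int_0^\infty\frac{\psi'(x)^2}{2+\psi'(x)}\,dx\Bigr),
\end{equation}
where $\psi$ is the correlation profile of $S/\varepsilon$.

As an illustration, take $\psi(x)=\|\theta\|^2(1-e^{-2x/k})$, the profile suggested by the measure of caps on a sphere of dimension $k$. If $\|\theta\|^2=o(k)$, the integral in (\ref{simple}) is equivalent to $\|\theta\|^4/(2k)$. This is the square of the right-hand side of (\ref{neyman}) for $k$ equal weights.

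\begin{remark}
The dictionary depends on $L$, $\varepsilon$ and $\eta$, but not on the signal. Hence Theorem \ref{t1} contains a minimax bound for an arbitrary set of alternatives $\Psi$. If a test has level $0<\alpha\le1/2$ and its type II error probabilities on $\Psi$ do not exceed $\beta\le\beta_0$, then
$$
\bigl(\sqrt{2|\log\alpha|}+\sqrt{2|\log\beta|}\bigr)^2\le(1+\eta)\sup_V\inf_{S\in\Psi}J_0(V,S/\varepsilon).
$$
\end{remark}

\section{Attainment of the lower bound by quadratic test statistics}\label{s4}

Let $\phi_j$, $1\le j<\infty$, be an orthonormal basis, and let $y_j=\varepsilon^{-1}\int_0^1\phi_j\,dY_\varepsilon$. We call a test \emph{quadratic} if it rejects the hypothesis when $\sum_j\varkappa_j^2y_j^2$ exceeds a threshold, where $0<\sum_j\varkappa_j^2<\infty$. The assumptions A1--A4 of \cite{erm} are not needed.

The kernel tests of \cite[section 6]{erm} are quadratic in the real trigonometric basis. Their weights are the squared Fourier coefficients of the scaled kernel, and these are summable by the Parseval identity.

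\begin{thm}\label{t2}
For each $\eta>0$ there is $\beta_0=\beta_0(\eta)>0$ with the following property. Let $\varepsilon>0$, let $L$ be a quadratic test with $0<\alpha(L)\le1/2$, and let $0<\beta\le\beta_0$. Then for every dictionary $V$ there is a signal $S$ such that $\beta(L,S)=\beta$ and
\begin{equation}\label{att}
J_a(V,S/\varepsilon)\le(1+\eta)\,H_a\bigl(|\log\alpha(L)|,|\log\beta|\bigr)\quad\text{for all } a\in(0,1).
\end{equation}
\end{thm}

Thus the factor $1+\eta$ in (\ref{main}) cannot be replaced by a constant smaller than one, for any quadratic test. There is no restriction on the ratio of the two exponents, or on their size relative to the number of essential weights. Theorem \ref{t2} asserts equality at some signals only, and it says nothing about tests that are not quadratic.

\section{Necessary condition of $LD$-consistency for arbitrary tests}\label{s5}

As in \cite{erm}, let $0<r<1/2$, $0<2\omega<1-2r$ and $k_\varepsilon=\varepsilon^{-4+8r+4\omega}$. We say that a family of alternatives $S_\varepsilon$ is \emph{$LD$-consistent} for the tests $L_\varepsilon$ if
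$$
|\log\beta(L_\varepsilon,S_\varepsilon)|^{1/2}=\Omega(\varepsilon^{-2\omega})\quad\text{as }\varepsilon\to0.
$$
This is the normalization of $\omega$ that agrees with (\ref{neyman}) and with the above $k_\varepsilon$. For the tests of \cite{erm} and $\|S_\varepsilon\|\asymp\varepsilon^{2r}$, the criterion of \cite[Theorem 5.1]{erm} is
\begin{equation}\label{crit}
\sum_{j<c_2k_\varepsilon}\ip{S_\varepsilon}{\phi_j}^2>c_1\varepsilon^{4r}.
\end{equation}

For a dictionary $V$ and an integer $m\ge0$ put
$$
\sigma_m(V,S)=\max\{|\ip S{v_i}|:\ \log i\le2^m\}.
$$

\begin{thm}\label{t3}
Let $L_\varepsilon$ be any tests with $0<\alpha(L_\varepsilon)\le1/2$. Then there are dictionaries $V_\varepsilon$ with the following property. For each $LD$-consistent family $S_\varepsilon$ with $\|S_\varepsilon\|=O(\varepsilon^{2r})$ there are $c_1,c_2,c_3>0$ such that, for all small $\varepsilon$,
\begin{equation}\label{nec}
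\sum_{m:\ c_3\varepsilon^{-4\omega}\le2^m\le c_2k_\varepsilon}\frac{k_\varepsilon}{2^m}\,\sigma_m^4(V_\varepsilon,S_\varepsilon)\ge c_1\varepsilon^{8r}.
\end{equation}
\end{thm}

The unit sphere in the span of $k$ basis functions has a $1/2$-net of at most $5^k$ points. For a dictionary made of such nets, (\ref{crit}) implies that a single term of (\ref{nec}), with $2^m\asymp k_\varepsilon$, is already large enough. For general tests no single term need be large.

\begin{thm}\label{t4}
There are quadratic tests $L_\varepsilon$ with $\alpha(L_\varepsilon)\to0$ such that, for any dictionaries $V_\varepsilon$, some $LD$-consistent family $S_\varepsilon$ with $\|S_\varepsilon\|\asymp\varepsilon^{2r}$ satisfies
$$
\sup_{m\ge0}\frac{k_\varepsilon}{2^m}\,\sigma_m^4(V_\varepsilon,S_\varepsilon)=O\bigl(\varepsilon^{8r}/|\log\varepsilon|\bigr).
$$
\end{thm}

\begin{remark}
Dictionaries cannot be replaced by subspaces of dimension $O(k_\varepsilon)$. Let $\log N\asymp\varepsilon^{-4\omega}$, and reject the hypothesis when $\max_{j\le N}y_j>2\sqrt{\log N}$. The level is at most $1/N$. The signals $3\varepsilon\sqrt{\log N}\,\phi_j$, $j\le N$, have norms $O(\varepsilon^{2r})$ and type II error probabilities at most $N^{-1/2}$. For any subspace of dimension $d$, one of these signals has at most the fraction $d/N$ of its energy in the subspace.
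\end{remark}

\section{Proof of Theorems}\label{s6}

We put $\theta=S/\varepsilon$ and write $P_\theta$, $\E_\theta$, $\beta(\theta)$ for the distribution of observations, the expectation and the type II error probability. Thus the noise level equals one. In the first two subsections $0<\delta\le1/10$ is fixed, $t_0=\delta^{-2}$, and the constants $C$ depend only on $\delta$. By (\ref{gb}),
\begin{equation}\label{t0}
g_a(t_0)\ge1-\delta.
\end{equation}
The parameters $a\in(0,1)$ and $b>0$ are always related by $b=(1-a)/a$, so that $A+bB=\frac{1-a}2H_a(A,B)$. We often use the Gibbs inequality
\begin{equation}\label{gibbs}
\E_Qf\le D(Q\|P)+\log\E_Pe^f.
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

Lemmas \ref{lext}--\ref{lprior} give a version of (\ref{main}) averaged over a prior. Lemma \ref{lsoft} turns it into a bound for each signal, with a probability measure in place of the dictionary. Lemma \ref{lround} replaces the measure by a sequence.

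Let $X$ take finitely many values $x\in\mathbb R^n$, with probabilities $\pi_x>0$, and let $P_x=N(x,I_n)$. A \emph{channel} is a family of probability measures $Q_x$ on $\mathbb R^n$. Its output is $Q=\sum_x\pi_xQ_x$. Put
$$
R_a(X)=\inf_{\{Q_x\}}H_a\bigl(D(Q\|P_0),\,\E D(Q_X\|P_X)\bigr),\qquad
F_b(U,x)=-b\log\E_xe^{-U/b}.
$$
Apply (\ref{gibbs}) to $(Q,P_0,U)$ and to $(Q_x,P_x,-U/b)$. For any channel and any function $U$ for which the expectations are finite, we get
\begin{equation}\label{dual}
\E F_b(U,X)-\log\E_0e^U\le\frac{1-a}2\,H_a\bigl(D(Q\|P_0),\,\E D(Q_X\|P_X)\bigr).
\end{equation}

\begin{lemma}\label{lext}
Let $h$ be convex and continuously differentiable on $[0,\infty)$, with $h'>0$. The functional $D(Q\|P_0)+\sum_x\pi_xh(D(Q_x\|P_x))$ attains its minimum over channels. For a minimizer put $D_x=D(Q_x\|P_x)$, $b_x=h'(D_x)$ and $q_x=dQ_x/dP_x$. Then $U=\log(dQ/dP_0)$ has a convex Lipschitz version, $q_x$ is proportional to $e^{-U/b_x}$, and
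\begin{equation}\label{ext}
F_{b_x}(U,x)=\E_{Q_x}U+b_xD_x,\qquad \mathbf{Var}_{Q_x}(\log q_x)\le2D_x.
\end{equation}
\end{lemma}

\begin{proof}
The divergence is weakly lower semicontinuous and has weakly compact sublevel sets, so a minimizer exists.

Suppose that $q_x=0$ on a set $E$ of positive measure. Replace $Q_x$ by $(1-u)Q_x+uP_x(\cdot\,|E)$. Then $D_x$ changes by $u\log u+O(u)$ as $u\to0$, while $D(Q\|P_0)$ increases by at most $O(u)$, by convexity. This contradicts minimality. Hence $q_x>0$ almost everywhere.

Now replace $Q_x$ by $(1+uf)Q_x$, where $f$ is bounded and $\E_{Q_x}f=0$. Differentiation at $u=0$ gives $\E_{Q_x}[f(U+b_x\log q_x)]=0$. So $U+b_x\log q_x$ is constant almost everywhere. This proves the form of $q_x$ and the equality in (\ref{ext}).

The identity $e^U=\sum_x\pi_xq_x\,dP_x/dP_0$ becomes
\begin{equation}\label{impl}
\sum_xc_x\exp\{\ip xy-(1+1/b_x)U(y)\}=1
\end{equation}
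with constants $c_x>0$. The terms of this sum are the posterior probabilities of $x$ given the output $y$. Equation (\ref{impl}) defines a smooth function $U$ with $\|\nabla U\|\le\max\|x\|$. Its epigraph is a sublevel set of the convex function $(y,u)\mapsto\sum_xc_x\exp\{\ip xy-(1+1/b_x)u\}$. Hence $U$ is convex.

Finally we use a theorem of Chen \cite[Theorem 1]{chen}: if $f$ is convex and Lipschitz and $\xi$ is a standard Gaussian vector, then $\lambda^{-1}\log\E e^{\lambda f(\xi)}$ is a convex function of $\lambda\in\mathbb R$. With $\varphi(s)=\log\E_xe^{-sU}$, the function $\varphi(s)/s$ is therefore concave for $s>0$. This means that $s^2\varphi''(s)\le2(s\varphi'(s)-\varphi(s))$. At $s=1/b_x$ this is the inequality in (\ref{ext}).
\end{proof}

Taking $h(u)=bu$, we see that the infimum in $R_a(X)$ is attained, and that the corresponding function $U$ satisfies
\begin{equation}\label{strong}
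\E_0e^U=1,\qquad \E F_b(U,X)=\frac{1-a}2R_a(X).
\end{equation}

We call $X$ \emph{$t$-subgaussian} if $\E e^{\ip uX}\le e^{t\|u\|^2/2}$ for all $u$. This implies $\E X=0$. We write $R_a(X|Z)$ for the value of $R_a$ at the conditional law of $X$ given $Z$. The next lemma is the source of the exact constant.

\begin{lemma}\label{lstep}
Let $X$ and $Z$ take finitely many values, and let $M=\E[X|Z]$. The inequality
\begin{equation}\label{step}
R_a(X)\le\E R_a(X-M|Z)+g\,\E\|M\|^2
\end{equation}
holds with $g=1$. If $X$ is $t$-subgaussian, it holds with $g=g_a(t)$.
\end{lemma}

\begin{proof}
Take $U$ from (\ref{strong}), let $Y$ have the law $Q=e^UP_0$, and put $\ell(u)=\log\E e^{\ip uY}$ and $s=1-ag$. We first prove that
\begin{equation}\label{out}
\ell((1-g)m)\le\tfrac12(1-g)\,s\,\|m\|^2,\quad m\in\mathbb R^n.
\end{equation}
For $g=1$ this is obvious. Let $X$ be $t$-subgaussian and $g=g_a(t)$. By (\ref{impl}), the function $W=U/(1-a)$ equals $\log\sum_xc_xe^{\ip xy}$. Thus $e^{W(y+u)-W(y)}$ is the Laplace transform of the posterior law of $X$, and
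$$
\E e^{W(Y+u)-W(Y)}=\E e^{\ip uX}\le e^{t\|u\|^2/2}.
$$
For $0<k\le1$, the change of variables $y\to y+ku$ gives
$$
e^{\ell(u)}=e^{(k-k^2/2)\|u\|^2}\,\E\exp\bigl\{(1-a)(W(Y+ku)-W(Y))+(1-k)\ip uY\bigr\}.
$$
By the H\"older inequality with exponents $1/(1-a)$ and $1/a$,
$$
\ell(u)\le\tfrac12\bigl(2k-k^2+(1-a)tk^2\bigr)\|u\|^2+a\,\ell\bigl((1-k)u/a\bigr).
$$
The choice $k=1$ shows that $\gamma=\sup_{u\ne0}2\ell(u)/\|u\|^2$ is finite. The choice $k=s$ and (\ref{g}) then give
$$
(1-ag^2)\gamma\le1-a^2g^2+\frac{(1-a)gs}{1-g}=\frac{(1-ag^2)\,s}{1-g}.
$$
Hence $\gamma\le s/(1-g)$, and (\ref{out}) follows.

For $m\in\mathbb R^n$ put $U_m(y)=U(y+sm)-(1-a)g\ip my$. Gaussian shifts and (\ref{out}) give
\begin{align*}
\log\E_0e^{U_m}&=\ell((1-g)m)+\bigl((1-a)gs-s^2/2\bigr)\|m\|^2\le\tfrac12(1-a)gs\|m\|^2,\\
F_b(U_m,x-m)&=F_b(U,x)-(1-a)g\ip m{x-m}-\tfrac12a(1-a)g^2\|m\|^2.
\end{align*}
Apply (\ref{dual}) with the function $U_M$ to the conditional law of $X-M$. This law is centered and $s+ag=1$. Therefore
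$$
\frac{1-a}2R_a(X-M|Z)\ge\E[F_b(U,X)|Z]-\frac{1-a}2\,g\,\|M\|^2.
$$
It remains to take expectations and use (\ref{strong}).
\end{proof}

The next lemma is a form of the Kuhn--Tucker conditions for the rate-distortion function \cite{ber}. The link between the slope of this function at zero rate and the subgaussian constant appears in \cite{wg}.

\begin{lemma}\label{lrd}
Let $X$ take finitely many values and let $t>0$. There is a random vector $Z$ with finitely many values such that $X-Z$ is $t$-subgaussian conditionally on $Z$, and $2t\,I(X;Z)\le\E\|Z\|^2$. In particular, $\E[X|Z]=Z$.
\end{lemma}

\begin{proof}
Put $f(x,z)=\exp\{(2\ip xz-\|z\|^2)/(2t)\}$ and $f_\mu(x)=\int f(x,z)\,\mu(dz)$. We maximize $\E\log f_\mu(X)$ over probability measures $\mu$. Projecting $z$ onto the convex hull of the values of $X$ does not decrease $f(X,z)$, so a maximizer exists. By the Carath\'eodory theorem it can be taken with finite support. The maximum is nonnegative, since $f(x,0)=1$.

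Put $\kappa(z)=\E[f(X,z)/f_\mu(X)]$. Differentiation in the direction of a point mass gives $\kappa\le1$ everywhere. Since $\int\kappa\,d\mu=1$, we have $\kappa=1$ on the support of $\mu$. Define $Z$ by $\mathbf P(Z=z|X)=\mu(z)f(X,z)/f_\mu(X)$. Then $Z$ has the law $\mu$, and
$$
\E[e^{\ip u{X-z}}\,|\,Z=z]=\kappa(z+tu)\,e^{t\|u\|^2/2}\le e^{t\|u\|^2/2}.
$$
Hence $\E[X|Z]=Z$ and $I(X;Z)=\E\log f(X,Z)-\E\log f_\mu(X)\le\E\|Z\|^2/(2t)$.
\end{proof}

For a probability measure $\nu$ on the closed unit ball put
$$
\bar\Lambda(\nu,\theta,t)=2t\log\int e^{\ip\theta v^2/(2t)}\nu(dv),\qquad
\bar J_a(\nu,\theta)=\int_0^{t_0}\bar\Lambda(\nu,\theta,t)\,p_a(t)\,dt.
$$
We have $0\le\bar\Lambda\le\|\theta\|^2$. If $\nu\ge u\nu'$ with $0<u\le1$, then
\begin{equation}\label{mix}
\bar\Lambda(\nu',\theta,t)\le\bar\Lambda(\nu,\theta,t)+2t\,|\log u|.
\end{equation}

\begin{lemma}\label{lprior}
For each $X$ with finitely many values and each $a\in(0,1)$ there is $\nu$ such that $(1-\delta)R_a(X)\le\E\bar J_a(\nu,X)+C$.
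\end{lemma}

\begin{proof}
We use successive refinement, in the sense of \cite{ec}. Put $t_l=t_0(1-\delta)^l$ and $M_{-1}=0$. Given $Z_0,\dots,Z_{l-1}$, apply Lemma \ref{lrd} with $t=t_l$ to the conditional law of $X-M_{l-1}$. This defines $Z_l$. Put $M_l=M_{l-1}+Z_l$ and $e_l=\E\|Z_l\|^2$. Then $M_l=\E[X|Z_0,\dots,Z_l]$. By orthogonality and the chain rule,
\begin{equation}\label{chain}
\E\|M_l\|^2=\sum_{j\le l}e_j,\qquad I(X;M_l)\le\sum_{j\le l}\frac{e_j}{2t_j}.
\end{equation}

Apply Lemma \ref{lstep} with $g=1$ at step $0$, and conditionally with $g=g_a(t_{l-1})$ at each step $l\ge1$. By (\ref{step}) with $Z=X$ and $g=1$, the functional $R_a$ never exceeds the second moment. So the remainder after step $l$ is at most $\E\|X-M_l\|^2\le nt_l$, which tends to zero. Thus
$$
R_a(X)\le e_0+\sum_{l\ge1}g_a(t_{l-1})\,e_l.
$$
Using (\ref{t0}), the monotonicity of $g_a(t)/t$ and (\ref{gp}), we get
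\begin{equation}\label{sum}
(1-\delta)R_a(X)\le\sum_{j\ge0}g_a(t_j)\,e_j=\int_0^{t_0}\sum_{j\ge0}e_j\,(1-t/t_j)_+\,p_a(t)\,dt.
\end{equation}

Let $\nu_l$ be the law of $u_l=M_l/\|M_l\|$, where $0/0=0$, and let $\nu=\sum_{l\ge0}2^{-l-1}\nu_l$. The Jensen inequality gives $\E\ip X{u_l}^2\ge\E\|M_l\|^2$. Let $t_{l+1}<t\le t_l$. Apply (\ref{gibbs}) to the conditional law of $u_l$ given $X$, and use (\ref{chain}):
$$
\E\bar\Lambda(\nu_l,X,t)\ge\E\|M_l\|^2-2t\,I(X;M_l)\ge\sum_{j\ge0}e_j\,(1-t/t_j)_+.
$$
By (\ref{mix}), replacing $\nu_l$ with $\nu$ costs at most $2t_l(l+1)\log2\le C$. Substitution in (\ref{sum}) completes the proof.
\end{proof}

We return to the model (\ref{model}). In the next lemma we pass from priors to individual points by the minimax theorem, as is done for subgaussian measures in \cite{dgln}.

\begin{lemma}\label{lsoft}
There is $B_0=B_0(\delta)$ with the following property. For each test $L$ with $A=|\log\alpha(L)|\in[\log2,\infty)$ there is a probability measure $\nu$ on the unit ball of $\LL_2(0,1)$ such that, whenever $|\log\beta(\theta)|\ge B_0$,
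$$
(1-5\delta)\,H_a(A,|\log\beta(\theta)|)\le\bar J_a(\nu,\theta)\quad\text{for some }a\in(0,1).
$$
\end{lemma}

\begin{proof}
Fix an integer $B$, large in terms of $\delta$, and put $\Theta_B=\{\theta:\beta(\theta)\le e^{-B}\}$. Let $\pi$ be a probability measure on $\Theta_B$ with finite support. By sufficiency, in Steps 1 and 2 we may regard $L$ as a test on the linear span of this support.

\emph{Step 1. Choice of the parameter for each signal.} Put $b_-=\delta A/B$ and $b_+=A/(\delta^2B)$. Apply Lemma \ref{lext} with a function $h$ such that $h'=b_-$ on $[0,(1-2\delta)B]$ and $h'=b_+$ on $[(1-\delta)B,\infty)$. Let $\pi^*$ be the mass of the points $x$ with $D_x>(1-\delta)B$. For all other points, (\ref{ext}) and the Chebyshev inequality give
$$
\E_{Q_x}(1-L)\le Q_x\bigl(\log q_x>(1-\delta/2)B\bigr)+e^{(1-\delta/2)B}\beta(x)\le\frac8{\delta^2B}+e^{-\delta B/2}\le\delta^2.
$$
Hence $\E_Q(1-L)\le\pi^*+\delta^2$. For $f=A-A(1-L)/\delta$, convexity of the exponential function gives
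$$
\E_0e^f\le1+e^{A-A/\delta}\le1+2^{1-1/\delta}\le1+\delta A.
$$
By (\ref{gibbs}), $D(Q\|P_0)\ge(1-2\delta)A-\pi^*A/\delta$.

The quantity $b_x(D_x-(1-2\delta)B)$ is at least $-\delta A$ for all $x$. It is at least $A/\delta$ if $D_x>(1-\delta)B$. Since $\sum_x\pi_x\E_{Q_x}U=D(Q\|P_0)$, the equality in (\ref{ext}) yields
\begin{equation}\label{hoef}
\sum_x\pi_x\bigl\{F_{b_x}(U,x)-(1-2\delta)\,b_xB\bigr\}\ge(1-3\delta)A.
\end{equation}

\emph{Step 2. Reduction to finitely many parameters.} Round each $b_x$ up to a point $\bar b_x$ of the grid $b_-(1-\delta)^{-j}$, $0\le j<N$. The grid ends at its first point not smaller than $b_+$, so $N$ depends only on $\delta$. Let $\mathcal A$ be the corresponding set of values of $a$.

The function $F_b(U,x)$ does not decrease in $b$, and $(1-3\delta)\bar b_x\le(1-2\delta)b_x$. So (\ref{hoef}) implies
$$
\sum_x\pi_x\bigl\{F_{\bar b_x}(U,x)-(1-3\delta)(A+\bar b_xB)\bigr\}\ge0.
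$$
Divide the support of $\pi$ into classes according to $a_x=1/(1+\bar b_x)$. Apply (\ref{dual}), where $\E_0e^U=1$, and Lemma \ref{lprior} to the conditional prior on each class. Let $\nu$ be the arithmetic mean of the resulting measures, of which there are at most $N$. By (\ref{mix}),
\begin{equation}\label{avg}
\sum_x\pi_x(1-a_x)\,\Delta_{a_x}(\nu,x)\ge0,
\end{equation}
where $\Delta_a(\nu,\theta)=\bar J_a(\nu,\theta)+C-(1-4\delta)H_a(A,B)$.

\emph{Step 3. Removal of the prior.} Put
$$
\gamma_a=\frac{1-a}{2t_0\max_{a'\in\mathcal A}(1-a')},\qquad
\Gamma(\nu,\theta)=\log\sum_{a\in\mathcal A}\exp\{\gamma_a\Delta_a(\nu,\theta)\}.
$$
Since $1-a=b/(1+b)$, we have $1/C\le\gamma_a\le1/(2t_0)$. The function $\exp\{\gamma_a\bar J_a(\nu,\theta)\}$ is a weighted geometric mean of positive linear functionals of $\nu$, with total weight $\int_0^{t_0}2t\gamma_ap_a(t)\,dt\le1$. Hence it is concave in $\nu$, and so is $\Gamma$.

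Equip the unit ball with the weak topology. The probability measures on it form a convex metrizable compact set, and $\Gamma(\cdot,\theta)$ is continuous on this set by dominated convergence. By (\ref{avg}), $\max_\nu\sum_x\pi_x\Gamma(\nu,x)\ge0$ for every $\pi$ with finite support in $\Theta_B$. By the minimax theorem, any finite number of the closed sets $\{\nu:\Gamma(\nu,\theta)\ge0\}$, $\theta\in\Theta_B$, have a common point. By compactness all of them have a common point $\nu_B$. Thus, for each $\theta\in\Theta_B$, some $a\in\mathcal A$ satisfies $\gamma_a\Delta_a(\nu_B,\theta)\ge-\log N$.

Finally, take a probability measure $\nu$ with $\nu\ge\nu_B/(B(B+1))$ for all large $B$. Since $\alpha(L)<1$, we have $\beta(\theta)>0$ for all $\theta$. For $B=[\,|\log\beta(\theta)|\,]$ we get from (\ref{mix})
$$
(1-4\delta)H_a(A,B)\le\bar J_a(\nu,\theta)+C\log B.
$$
Since $H_a(A,B)\ge2B$, the lemma follows if $B_0$ is large enough.
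\end{proof}

\begin{lemma}\label{lround}
For each probability measure $\nu$ on the unit ball of $\LL_2(0,1)$ there is a dictionary $V$ such that, for all $\theta$ and $a$,
$$
\bar J_a(\nu,\theta)\le\frac{1+\delta}{1-3\delta}\,J_a(V,\theta)+C\log(2+J_a(V,\theta)).
$$
\end{lemma}

\begin{proof}
\emph{Step 1. Construction.} For an integer $k\ge1$ let $\mathcal K_k$ be the set of barycenters $\nu(E)^{-1}\int_Ev\,\nu(dv)$ of sets $E$ with $\nu(E)\ge e^{-k}$. Let $\xi$ be a standard Gaussian vector in any finite dimensional subspace. By the Jensen inequality,
$$
\E\sup_{u\in\mathcal K_k}\ip\xi u\le\inf_{s>0}\frac1s\Bigl(k+\log\E\int e^{s\ip\xi v}\nu(dv)\Bigr)\le\sqrt{2k}.
$$
The Sudakov inequality \cite[Theorem 3.18]{lt} states that $\E\max_{j\le N}\ip\xi{u_j}\ge c\rho\sqrt{\log N}$ for $\rho$-separated points $u_j$ of the subspace. Hence, for each $m\ge1$, the set $\mathcal K_k$ contains a $2^{-m}$-net of at most $\exp\{Ck4^m\}$ points.

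We approximate these points by Maurey's sampling argument \cite{pis}. Let $u$ be the barycenter of $E$ and put $n=4^{m+1}$. Draw independent points from $\nu$ until $n$ of them fall in $E$. With probability at least $3/4$, the mean of these $n$ points is within $2^{-m}$ of $u$. With probability at least $3/4$, at most $4ne^k$ draws are needed. So the convex hull of a sample of size $[4ne^k]$ comes within $2^{-m}$ of $u$ with probability at least $1/2$. With positive probability, $Ck4^m$ independent samples serve all points of the net.

We obtain a finite subset $\mathcal E_{km}$ of the unit ball and a finite subset $\mathcal N_{km}$ of its convex hull such that
$$
\log|\mathcal E_{km}|\le k+C(m+\log k),\qquad\log|\mathcal N_{km}|\le Ck4^m,
$$
and each point of $\mathcal K_k$ is within $2^{1-m}$ of $\mathcal N_{km}$. Let $\mathcal D_{km}$ be the set of differences $\mathcal N_{k,m+1}-\mathcal N_{km}$.

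Give each element of $\mathcal F=\mathcal E_{km}$ or $\mathcal F=\mathcal D_{km}$ the weight $(8k^2m^2|\mathcal F|)^{-1}$. The sum of all weights is less than one. List the elements in decreasing order of weight and normalize them, replacing zero vectors by any unit vector. This is the dictionary $V$. An element of $\mathcal F$ gets an index at most $8k^2m^2|\mathcal F|$.

\emph{Step 2. Chaining.} Fix $\theta$ and $a$, and put $J=2+J_a(V,\theta)$. Since $p_a\ge1/6$ on $[0,1]$, we have $\Lambda(V,\theta,t)\le6J/t$ for $t\le1$. Taking $t=x^{-1/2}$, we get
\begin{equation}\label{apriori}
\ip\theta{v_i}^2\le7J\sqrt x\quad\text{if }\log i\le x,\ x\ge1.
\end{equation}
For $u\in\mathcal K_k$ choose $u_j\in\mathcal N_{kj}$ with $\|u-u_j\|\le2^{1-j}$. Apply (\ref{apriori}) to the elements of $\mathcal D_{kj}$:
$$
|\ip\theta{u-u_m}|\le\sum_{j\ge m}|\ip\theta{u_{j+1}-u_j}|\le C\sum_{j\ge m}2^{-j}J^{1/2}(k4^j)^{1/4}\le CJ^{1/2}k^{1/4}2^{-m/2}.
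$$
The right-hand side is at most one for some $m\le C\log(kJ)$. The point $u_m$ lies in the convex hull of $\mathcal E_{km}$. Therefore, for each $k$, there is an index $i$ such that
\begin{equation}\label{zk}
z_k:=\sup_{u\in\mathcal K_k}|\ip\theta u|\le|\ip\theta{v_i}|+1,\qquad\log i\le k+C\log(kJ).
\end{equation}

\emph{Step 3. Comparison.} By the definition of $\mathcal K_k$, we have $\nu(|\ip\theta v|>z_k)\le2e^{-k}$. Split the ball according to the first $k$ with $|\ip\theta v|\le z_k$. This gives
$$
\int e^{\ip\theta v^2/(2t)}\nu(dv)\le\sum_{k\ge1}2e^{1-k}e^{z_k^2/(2t)}\le C\sup_{k\ge1}\exp\Bigl\{\frac{z_k^2}{2t}-(1-\delta)k\Bigr\}.
$$
By (\ref{zk}), $z_k^2\le(1+\delta)\ip\theta{v_i}^2+C$ and $\log i\le(1+\delta)k+C\log J$. Since $(1-\delta)(1+\delta)^{-2}\ge1-3\delta$, we obtain for $t\le t_0$
$$
\bar\Lambda(\nu,\theta,t)\le(1+\delta)\,\Lambda(V,\theta,(1-3\delta)t)+C\log J.
$$
It remains to integrate, change the variable, and use the fact that $p_a$ decreases.
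\end{proof}

By Lemmas \ref{lsoft} and \ref{lround}, each $\theta$ with $|\log\beta(\theta)|\ge B_0$ satisfies, for some $a$,
$$
(1-5\delta)\,H_a(A,|\log\beta(\theta)|)\le\frac{1+\delta}{1-3\delta}\,J_a(V,\theta)+C\log(2+J_a(V,\theta)).
$$
The left-hand side is at least $|\log\beta(\theta)|$. So, if $\beta(\theta)$ is small enough, $J_a(V,\theta)$ is large and the last term is at most $\delta J_a(V,\theta)$. Choosing first $\delta$ and then $\beta_0$, we get (\ref{main}). \qed

\subsection{Proof of Theorem \ref{t2}}

\emph{Step 1. One coordinate.} Put $\chi(s)=(s-1-\log s)/2$ and $G_a(\lambda)=\int_0^\lambda g_a(t)\,dt$. For $a\in(0,1)$ and $\lambda\ge0$ let
$$
g=g_a(\lambda),\qquad s=\frac{1-ag}{1-g},\qquad U(y)=\frac12\Bigl(1-\frac1s\Bigr)y^2-\frac12\log s.
$$
Then $e^UP_0=N(0,s)$. The probability measure proportional to $e^{-U/b}P_x$ is $Q_x=N((1-ag)x,\,1-ag)$. For $X\sim N(0,\lambda)$ the output of this channel is $Q=N(0,s)$, by (\ref{g}). The two divergences are
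$$
A(a,\lambda)=D(Q\|P_0)=\chi(s),\qquad
B(a,\lambda)=\E D(Q_X\|P_X)=\chi(1-ag)+\tfrac12a^2g^2\lambda.
$$
From $F_b(U,x)=\E_{Q_x}U+bD(Q_x\|P_x)$ we get
\begin{equation}\label{Fq}
F_b(U,x)=A(a,\lambda)+bB(a,\lambda)+\tfrac12(1-a)\,g\,(x^2-\lambda).
\end{equation}
Moreover,
$$
H_a(A(a,\lambda),B(a,\lambda))=\lambda g+\frac{\log(1-g)}{1-a}-\frac{\log(1-ag)}{a(1-a)}=G_a(\lambda),
$$
where the last equality follows from (\ref{g}) on integrating by parts.

Inequality (\ref{dual}) holds for Gaussian $X$ as well. Apply it with another parameter $a'$, with the function $U$ built from $(a',\lambda)$, and with the channel built from $(a,\lambda)$. We obtain
\begin{equation}\label{cross}
G_{a'}(\lambda)\le H_{a'}(A(a,\lambda),B(a,\lambda))\quad\text{for all }a'\in(0,1).
\end{equation}

\emph{Step 2. The signals.} Put $A=|\log\alpha(L)|$ and $B=|\log\beta|$. Choose $0<\tau<1/\max_j\varkappa_j^2$ such that the numbers $s_j=(1-\tau\varkappa_j^2)^{-1}$ satisfy $\sum_j\chi(s_j)=A$. For $a\in(0,1)$ put
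$$
\lambda_j=\frac{(s_j-1)(s_j-a)}{(1-a)^2s_j},\qquad\text{so that}\qquad g_a(\lambda_j)=\frac{s_j-1}{s_j-a}.
$$
Then $\sum_j\lambda_j<\infty$, and $s_j$ is the value of $s$ in Step 1 for the pair $(a,\lambda_j)$. The sum $\sum_jB(a,\lambda_j)$ is continuous in $a$. It tends to zero as $a\to0$ and to infinity as $a\to1$. Fix $a$ for which it equals $B$. By (\ref{cross}),
\begin{equation}\label{sumG}
\sum_jG_{a'}(\lambda_j)\le H_{a'}(A,B)\quad\text{for all }a'\in(0,1).
\end{equation}

Now let $U$ be the sum over $j$ of the functions of Step 1. It is an increasing affine function of $\sum_j\varkappa_j^2y_j^2$, and $P_0(U>A)\le e^{-A}=\alpha(L)$. Hence the acceptance region of $L$ is contained in $\{U\le A\}$, up to a null set. By the Markov inequality, $\beta(\theta)\le\exp\{(A-F_b(U,\theta))/b\}$. So (\ref{Fq}) gives
\begin{equation}\label{event}
\beta(\theta)\le e^{-B}\quad\text{if}\quad\zeta:=\sum_jg_a(\lambda_j)(\theta_j^2-\lambda_j)\ge0.
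\end{equation}

Take $\theta=\theta'+X$. The vector $\theta'$ has the coordinates $\sqrt{\lambda_j}$ for $\lambda_j>t_0$. The vector $X$ has independent coordinates $X_j\sim N(0,\lambda_j)$ for $\lambda_j\le t_0$. The remaining coordinates of both vectors vanish. Then $\E\zeta=0$ and $\E\zeta^4\le15(\E\zeta^2)^2$. If $\zeta$ is not identically zero, the H\"older inequality gives
$$
\mathbf P(\zeta\ge0)\ge\frac{(\E|\zeta|)^2}{4\E\zeta^2}\ge\frac{(\E\zeta^2)^2}{4\E\zeta^4}.
$$
In either case $\mathbf P(\zeta\ge0)\ge1/60$.

\emph{Step 3. Their correlations.} Denote by $\sum'$ the sum over $j$ with $\lambda_j\le t_0$. Let the dictionary $\tilde V$ consist of the normalized projections $\tilde v_i$ of $v_i$ onto these coordinates, with any unit vector in place of a zero projection. By the Cauchy inequality, $\ip\theta{v_i}^2\le\|\theta'\|^2+\ip X{\tilde v_i}^2$. Hence
\begin{equation}\label{split}
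J_{a'}(V,\theta)\le\|\theta'\|^2+J_{a'}(\tilde V,X).
\end{equation}

Put $q=1+\delta$ and
$$
\Lambda^*(t)=\sum_{j:\ t<\lambda_j\le t_0}\bigl\{X_j^2(1-t/\lambda_j)-t\log(\lambda_j/t)\bigr\}.
$$
The function $e^{-\Lambda^*(t)/(2t)}$ is the density, with respect to the law of $X$, of the centered Gaussian law with variances $\min(\lambda_j,t)$. Under the latter law each $\ip X{\tilde v_i}$ has variance at most $t$. Bounding the supremum in (\ref{Lam}) by a sum of exponentials, we get
$$
\E\exp\Bigl\{\frac{\Lambda(\tilde V,X,q^2t)-q\Lambda^*(t)}{2qt}\Bigr\}\le(1-1/q)^{-1/2}\sum_{i\ge1}i^{-q}=C.
$$
We also have $\mathbf{Var}\,\Lambda^*(t)\le2\sum'\lambda_j^2$. Therefore the random variable
$$
\Delta=\int_0^{t_0}\bigl(\Lambda(\tilde V,X,q^2t)-q\,\E\Lambda^*(t)\bigr)_+\,dt
$$
satisfies $\E\Delta\le C+C(\sum'\lambda_j^2)^{1/2}$. By the Markov inequality we can fix a value of $X$ with $\zeta\ge0$ and $\Delta\le61\,\E\Delta$. This choice does not depend on $a'$.

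Since $\E\Lambda^*(t)=\sum'\int_0^{\lambda_j}(1-t/x)_+\,dx$, formula (\ref{gp}) gives
$$
\int_0^{t_0}\E\Lambda^*(t)\,p_{a'}(t)\,dt={\sum}'G_{a'}(\lambda_j).
$$
The functions $\Lambda$ and $p_{a'}$ do not increase, and $\int_0^{t_0}p_{a'}\ge1-\delta$ by (\ref{gp}) and (\ref{t0}). Hence
\begin{equation}\label{JX}
J_{a'}(\tilde V,X)\le\frac{q^2}{1-\delta}\int_0^{t_0}\Lambda(\tilde V,X,q^2t)\,p_{a'}(t)\,dt
\le\frac{q^2}{1-\delta}\Bigl(q{\sum}'G_{a'}(\lambda_j)+2\Delta\Bigr).
\end{equation}

If $\lambda>t_0$, then (\ref{gb}) gives $G_{a'}(\lambda)\ge\lambda-2\sqrt\lambda\ge(1-2\delta)\lambda$. If $\lambda\le t_0$, then $\lambda^2\le4t_0G_{a'}(\lambda)$, because $g_{a'}(t)\ge t/(2t_0)$ on $[0,t_0]$. Combining these bounds with (\ref{sumG}), (\ref{split}) and (\ref{JX}), we obtain for all $a'\in(0,1)$
$$
J_{a'}(V,\theta)\le\frac{(1+\delta)^3}{1-2\delta}\,H_{a'}(A,B)+C+C\sqrt{H_{a'}(A,B)}.
$$
Since $H_{a'}(A,B)\ge2B$, this gives (\ref{att}) if first $\delta$ and then $\beta_0\le1/2$ are chosen small enough.

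By (\ref{event}), $\beta(\theta)\le\beta\le\beta(0)$. By continuity, $\beta(u\theta)=\beta$ for some $u\in[0,1]$. Passing from $\theta$ to $u\theta$ does not increase $J_{a'}$, so we can take $S=\varepsilon u\theta$. \qed

\subsection{Proof of Theorem \ref{t3}}

Take $V_\varepsilon$ from Theorem \ref{t1} with $\eta=1$. Put $\theta=S_\varepsilon/\varepsilon$, $\sigma_m=\sigma_m(V_\varepsilon,\theta)$ and $n_\varepsilon=\varepsilon^{-4\omega}$. By (\ref{simple}) and the assumptions, for small $\varepsilon$,
$$
J_0(V_\varepsilon,\theta)\ge cn_\varepsilon,\qquad\|\theta\|^4\le Cn_\varepsilon k_\varepsilon.
$$
For integers $0\le m_0\le m_1$, grouping the indices in (\ref{Lam}) gives
$$
\Lambda(V_\varepsilon,\theta,t)\le\sigma_{m_0}^2+\sum_{m_0<m\le m_1}(\sigma_m^2-2^mt)_++(\|\theta\|^2-2^{m_1}t)_+.
$$
We integrate, using $p_0\le2$ and $\sigma_{m_0}^2\le2^{m_0}+2^{-m_0}\sigma_{m_0}^4$:
$$
cn_\varepsilon\le2^{m_0}+\sum_{m=m_0}^{m_1}2^{-m}\sigma_m^4+2^{-m_1}\|\theta\|^4.
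$$
Choose $2^{m_0}\asymp n_\varepsilon$ and $2^{m_1}\asymp k_\varepsilon$ so that the first and the last terms are at most $cn_\varepsilon/3$ each. Then the sum is at least $cn_\varepsilon/3$. Since $\varepsilon^4k_\varepsilon n_\varepsilon=\varepsilon^{8r}$, this is (\ref{nec}). \qed

\subsection{Proof of Theorem \ref{t4}}

Let $n_\varepsilon=\varepsilon^{-4\omega}$ and let $\varepsilon$ be small. Put $\lambda_j=(n_\varepsilon/(j|\log\varepsilon|))^{1/2}$ for $n_\varepsilon\le j\le k_\varepsilon|\log\varepsilon|$, and $\lambda_j=0$ otherwise. The ratio $k_\varepsilon/n_\varepsilon$ is a positive power of $1/\varepsilon$. Therefore
$$
\lambda_j\le1,\qquad s:=\sum_j\lambda_j^2\asymp n_\varepsilon,\qquad\sum_j\lambda_j\asymp(n_\varepsilon k_\varepsilon)^{1/2}=\varepsilon^{4r-2}.
$$
Let $L_\varepsilon$ reject the hypothesis when $\sum_j\lambda_j(y_j^2-1)>s/2$. Consider the signals $S_\varepsilon=\varepsilon\theta$ with $\theta_j=\pm\sqrt{\lambda_j}$. They satisfy $\|S_\varepsilon\|\asymp\varepsilon^{2r}$.

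The statistic has mean $0$ under the hypothesis and mean $s$ under each of these signals. In both cases its centered terms are independent and have subexponential norms at most $C\lambda_j$. By the Bernstein inequality both error probabilities are at most $2e^{-cs}$. Thus $\alpha(L_\varepsilon)\to0$, and every choice of signs gives an $LD$-consistent family.

Choose the signs independently and uniformly, and put $\gamma_m=(2^mn_\varepsilon/|\log\varepsilon|)^{1/2}$. For a unit vector $v$, the coordinates $j\le2^m$ contribute at most $(2\gamma_m)^{1/2}$ to $|\ip\theta v|$. For the other coordinates $\lambda_j\le2^{-m}\gamma_m$. By the Hoeffding inequality their contribution exceeds $(8\gamma_m)^{1/2}$ with probability at most $2\exp\{-4\cdot2^m\}$.

At most $\exp\{2^m\}$ vectors enter $\sigma_m$, and $\sum_{m\ge0}2\exp\{-3\cdot2^m\}<1$. Hence some choice of signs gives $\sigma_m^2(V_\varepsilon,\theta)\le18\gamma_m$ for all $m$. For this choice,
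$$
\frac{k_\varepsilon}{2^m}\,\sigma_m^4(V_\varepsilon,S_\varepsilon)\le\frac{C\varepsilon^4k_\varepsilon n_\varepsilon}{|\log\varepsilon|}=\frac{C\varepsilon^{8r}}{|\log\varepsilon|}
$$
for all $m$, as required. \qed

\end{document}
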